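# A Complexity Trichotomy for the Minimal Observability Problem in Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system is observable if its initial state can be recovered from the readings of its sensors. The minimal observability problem asks for the fewest sensors that achieve this. Weiss and Margaliot solved it in polynomial time for conjunctive Boolean networks. We determine exactly which update rules admit such a solution, assuming P ≠ NP.

We consider synchronous Boolean networks in which every sensor measures one state-variable and every update function is one gate from a fixed library, with repeated inputs allowed. The library is arbitrary. If it lies in one of six explicit classes, a graph condition is necessary and sufficient for observability, and the problem is solvable in polynomial time (linear time for a finite library). These classes cover conjunctive, majority and supermajority networks. For every other library of affine gates the problem is NP-complete, with approximation threshold $\Theta(\log n)$ for $n$ state-variables. For every remaining library it is PSPACE-complete, and so is testing observability.

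## I. Introduction

Models of gene regulation, opinion formation and epidemics often have far more state-variables (SVs) than can be measured. One then wants a small set of SVs whose time series determines the whole state. How hard it is to find such a set depends on the rules by which the SVs interact. This paper describes that dependence for Boolean networks (BNs).

Let $S:=\{0,1\}$ and $[i,j]:=\{i,\dots,j\}$. A BN with $n$ SVs, also called nodes, is a system
$$X_i(k+1)=f_i(X_1(k),\dots,X_n(k)),\qquad i\in[1,n], \tag{1}$$
with state $X(k)\in S^n$. We abbreviate (1) to $X(k+1)=F(X(k))$. A set $O$ of *measured* nodes makes the BN *observable* if the sequence $(X_O(k))_{k\ge0}$ determines $X(0)$.

A *library* $\Gamma$ is a set of Boolean functions, called gates. A *$\Gamma$-network* is a BN in which each $f_i$ is a gate of $\Gamma$ applied to some of the SVs, not necessarily distinct ones. A network is specified by listing the arguments and the truth table of each gate. The library is fixed and is not part of the input.

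**Problem 1.** Given a $\Gamma$-network and a set $O_0$ of nodes that are already measured, find a smallest set $I$ such that measuring $O_0\cup I$ makes the network observable.

Completeness statements refer to the decision version, which asks whether a given number of additional sensors suffices.

Testing observability of general BNs is NP-hard [3], and exact algebraic methods for Problem 1, such as [4], work with matrices of exponential size. For conjunctive Boolean networks (CBNs), Weiss and Margaliot [1] characterized observability by two properties of the dependency graph and obtained an $O(n^2)$-time algorithm. They motivated CBNs as a special case of networks with nested canalyzing functions, and proposed extending the theory to larger classes. They later showed that their condition remains sufficient, but not necessary, for general BNs [2]. Sun, Ching and Akutsu [5], [6] bounded the best-case and worst-case numbers of sensors for AND-OR, XOR, nested canalyzing and threshold networks. For linear systems over the reals, Olshevsky [7] showed that the dual problem of minimal controllability has approximation threshold $\Theta(\log n)$.

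Classifications in terms of Post's composition-closed classes [8] are known for other questions on BNs, including the existence of fixed points [9] and of cyclic attractors [10]. Simulation between networks built from fixed gate sets is studied in [11]. We know of no such classification for observability. It presents a particular difficulty: composing gates creates new SVs, and their initial values must be recovered too. In fact, the answer is not determined by the Post class that $\Gamma$ generates (Example 3).

The next example shows why mixing gates changes the problem.

**Example 1.** Consider
$$X_1(k+1)=X_1(k),\qquad X_2(k+1)=X_2(k),$$
$$X_3(k+1)=X_1(k)\wedge X_2(k),\qquad X_4(k+1)=X_1(k)\vee X_2(k).$$
Measure $X_2,X_3,X_4$. No other node copies $X_1$, so the condition of [1] fails. Nevertheless $X_1(0)$ equals $X_3(1)$ if $X_2(0)=1$, and equals $X_4(1)$ otherwise. The network is observable.

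The contributions of this paper are:

1. a necessary and sufficient graph condition for observability, and a polynomial-time solution of Problem 1, for six classes of gates, one of which gives the CBNs;
2. a proof that this list is complete unless P = NP: Problem 1 is NP-complete for every other affine library and PSPACE-complete for every other non-affine library;
3. approximation results, including a constant-factor guarantee for canalyzing networks of bounded in-degree when $O_0=\emptyset$.

Section II fixes notation. Section III gives the graph condition, the algorithm and the classification. Sections IV and V prove the two hard cases. Section VI contains further results on approximation, and Section VII concludes.

## II. Preliminaries

We write $\bar x$ for the complement of a Boolean vector, $1_A$ for the indicator vector of a set $A$, and $e_u:=1_{\{u\}}$. A *literal* is a variable or its negation. A variable is *essential* for a function if the function depends on it. The *derivative* of $g$ in direction $A$ is
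$$D_Ag(x):=g(x)\oplus g(x\oplus 1_A).$$

Permuting or identifying the arguments of a gate, or adding dummy arguments, yields no new networks. We therefore assume that libraries are closed under these operations. We do not assume that they are closed under composition, or that they contain the identity or the constants.

The *dual* of $g$ is $g^*(x):=\overline{g(\bar x)}$. Replacing every update function by its dual complements all trajectories, and so preserves observability. We use the following classes:

- $\mathcal C$: conjunctions of variables, and the two constants;
- $\mathcal I$: monotone functions with $g(x)\wedge g(\bar x)=0$ for all $x$;
- $\mathcal C^*$ and $\mathcal I^*$: the duals of these two classes;
- $\mathcal U$: functions with at most one essential variable;
- $\mathcal N$: negations of functions in $\mathcal I\cap\mathcal I^*$, that is, of monotone self-dual functions;
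- $\mathcal L$: affine functions over $\mathbb F_2$.

The first six, $\mathcal C,\mathcal C^*,\mathcal I,\mathcal I^*,\mathcal U,\mathcal N$, are the *graphical classes*. The class $\mathcal I$ contains all nonempty conjunctions, the majority gate, and $x\wedge(y\vee z)$. It also contains every voting rule
$$g(x)=1\iff \sum_j w_jx_j>\theta,\qquad\text{where } w_j\ge0,\quad \theta\ge\tfrac12\sum_jw_j. \tag{2}$$

A *parity gate* is an affine function with at least two essential variables. It belongs to no graphical class. Identifying arguments shows that a library containing a parity gate contains a gate
$$\pi(x,y,w)=x\oplus y\oplus\lambda w\oplus\varepsilon,\qquad \lambda,\varepsilon\in S. \tag{3}$$

A node $v$ is a *wire* if $f_v$ is a literal of some node $u$. We call $u$ the *parent* of $v$, and allow $u=v$. A *leaf* is a node that is not the parent of any wire. A *ring* is a cycle of wires, each the parent of the next, such that no wire outside the cycle has its parent on the cycle. Rings of length one are allowed. Distinct rings are disjoint, and they contain no leaves.

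We define *frozen* nodes by repeating the following rule: if substituting the values of the nodes already frozen turns $f_v$ into a constant, freeze $v$ at that constant. Along any trajectory, every frozen node has its assigned value at all times $k\ge n$. A node on a ring is never frozen.

A node $y$ outside a ring $C$ *taps* $C$ if substituting all frozen values turns $f_y$ into a literal of a node of $C$. Such a node is not a wire. A ring with no tap is *sealed*.

## III. Main Results

We start with two necessary conditions. They adapt Properties $O_1$ and $O_2$ of [1].

**Definition 1.** A BN with measured set $O$ has *Property $Q_1$* if $O$ contains every leaf. It has *Property $Q_2$* if $O$ meets every sealed ring.

**Fact 1.** Let $g$ belong to $\mathcal C$, $\mathcal U$, $\mathcal I$ or $\mathcal N$, and suppose that $g$ is not a literal. Then $g(e_u)=g(\mathbf 0)$ for all $u$. If $g\in\mathcal N$, then also $g(\bar e_u)=g(\mathbf 1)$.

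*Proof of Fact 1.* This is clear for $\mathcal C$ and $\mathcal U$. If $g\in\mathcal I$ then $g(\mathbf 0)=0$. If moreover $g(e_u)=1$, then $g(\bar e_u)=0$, and monotonicity gives $g(x)=x_u$, which is excluded. For $g\in\mathcal N$, apply this to $\bar g$ and use self-duality. ∎

**Fact 2.** If $\Gamma$ is contained in a graphical class, then every observable $\Gamma$-network has Properties $Q_1$ and $Q_2$.

*Proof of Fact 2.* By duality we may assume that the class is $\mathcal C$, $\mathcal U$, $\mathcal I$ or $\mathcal N$. The arguments follow [1] in comparing the zero state with a unit vector.

If $v$ is a leaf, then $F(e_v)=F(\mathbf 0)$ by Fact 1. Hence $v$ must be measured.

Let $C$ be a sealed ring and let $v\in C$. Let $X$ and $\tilde X$ be the trajectories starting at $\mathbf 0$ and $e_v$. We show by induction that $X(k)$ and $\tilde X(k)$ differ in exactly one node, and that this node lies on $C$. It follows that $C$ must contain a measured node.

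Suppose that they differ exactly in $u\in C$. Within $C$, the difference moves to the successor of $u$. Wires outside $C$ are unaffected. Let $y$ be a node that is not a wire. We check that $f_y(X(k))=f_y(\tilde X(k))$.

- For $\mathcal U$, the function $f_y$ is constant.
- For $\mathcal I$ we have $X(k)=\mathbf 0$, and for $\mathcal N$ we have $X(k)\in\{\mathbf 0,\mathbf 1\}$. In both cases Fact 1 applies.
- For $\mathcal C$, induction on $k$ shows that every node equal to one in $X(k)$ is frozen at one. If the two values of $f_y$ differed, $f_y$ would be a conjunction of $u$ and nodes frozen at one. Then $y$ would tap $C$, a contradiction. ∎

### A. Necessary and Sufficient Condition for Observability

**Theorem 1.** Any BN with Properties $Q_1$ and $Q_2$ is observable. If $\Gamma$ is contained in a graphical class, then a $\Gamma$-network is observable if and only if it has these two properties.

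*Proof of Thm. 1.* Necessity is Fact 2. Sufficiency extends the observed-path argument of [1], [2].

Draw an arc to every wire from its parent. In this graph all in-degrees are at most one. Suppose that no leaf is reachable from a node $v$. Then a walk from $v$ can be continued forever, so it reaches a cycle. No arc enters a cycle from outside, so $v$ lies on that cycle. The same applies to every node reachable from $v$, so no arc leaves the cycle. Thus $v$ lies on a ring.

Consequently, every node outside the rings has a path of wires to a leaf. By $Q_1$, the outputs determine the values of these nodes at all times.

A ring evolves autonomously by a rotation with some negations, which is a bijection. Its initial state is therefore determined by the values of any one of its nodes at all large times. For a sealed ring these values are measured, by $Q_2$. If the ring has a tap $y$, then $y$ is not a wire, so its values are known. For $k\ge n$, the value $X_y(k+1)$ is a known literal of a fixed node of the ring at time $k$. ∎

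For CBNs in which every node has an in-neighbor, nothing is frozen, and Theorem 1 recovers the characterization of [1]. If empty products are allowed, taps must be taken into account.

**Example 2.** Let $X_1(k+1)=1$, $X_2(k+1)=X_2(k)$ and $X_3(k+1)=X_1(k)X_2(k)$. Measure $X_1$ and $X_3$. Property $O_1$ of [1] fails at $X_2$. However, $X_3$ taps the ring $\{X_2\}$, and indeed $X_2(0)=X_3(2)$.

### B. Minimal Observability Problem

**Algorithm 1.** *Input:* a BN and a set $O_0$.

1. Find the wires, leaves and rings.
2. Find the frozen nodes, and discard every ring that has a tap.
3. Return the leaves outside $O_0$, together with one node from each remaining ring that does not meet $O_0$.

By Theorem 1, the result always makes the BN observable. If $\Gamma$ lies in a graphical class, it is also optimal, because the leaves and sealed rings impose requirements on disjoint sets of nodes. If sensors have nonnegative costs, choosing a cheapest node on each ring gives a solution of minimal cost.

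*Complexity Analysis of Algorithm 1.* Each update function is examined initially, and again whenever one of its arguments becomes frozen. The graph operations take linear time. The running time is thus polynomial in the input size, and is $O(n)$ for a finite library.

For voting rules (2) given by their weights, $O(n^2)$ arithmetic operations suffice. Indeed, $v$ is a wire with parent $u$ exactly when $f_v(e_u)=1$. Also, all frozen values are zero, so by Fact 1 there are no taps.

The main result shows that there are no other tractable libraries, unless P = NP.

**Theorem 2.** For every library $\Gamma$, exactly one of the following cases applies.

**(a)** $\Gamma$ is contained in one of $\mathcal C,\mathcal C^*,\mathcal I,\mathcal I^*,\mathcal U,\mathcal N$. Then testing observability and Problem 1 are solvable in polynomial time, and in $O(n)$ time if $\Gamma$ is finite.

**(b)** $\Gamma\subseteq\mathcal L$ and $\Gamma\not\subseteq\mathcal U$. Then testing observability is in P, and Problem 1 is NP-complete. It can be approximated within $1+\ln n$ in polynomial time. For some constant $\beta>0$, approximating it within $\beta\ln n$ is NP-hard.

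**(c)** $\Gamma$ is contained in none of these seven classes. Then testing observability and Problem 1 are PSPACE-complete. For some $\delta=\delta(\Gamma)>0$, approximating Problem 1 within $1+\delta$ is PSPACE-hard.

The hardness results for Problem 1 hold even when $O_0=\emptyset$.

The cases are exclusive because a library in case (b) contains a parity gate. Part (a) has just been proved. Parts (b) and (c) are proved in Sections IV and V.

**Example 3.** Let maj be the three-input majority gate. The libraries $\{\mathrm{AND},\mathrm{maj}\}$ and $\{\mathrm{OR},\mathrm{maj}\}$ fall under (a). The libraries $\{\mathrm{AND},\mathrm{OR}\}$, $\{\mathrm{AND},\mathrm{NOT}\}$ and $\{\mathrm{NAND}\}$, which consist of nested canalyzing functions, fall under (c).

The library $\{\overline{\mathrm{maj}}\}$ falls under (a), while $\{\overline{\mathrm{maj}},\mathrm{id}\}$ falls under (c). These two libraries generate the same functions under composition.

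## IV. Minimal Observability in Affine Networks

*Proof of Thm. 2(b).* Write $F(x)=Ax\oplus b$. The difference of two trajectories evolves by $A$. Hence $O$ makes the network observable exactly when the rows $e_v^{\top}A^k$, with $v\in O$ and $0\le k<n$, have rank $n$ over $\mathbb F_2$. This gives a polynomial-time test, and puts Problem 1 in NP.

The rank is a monotone submodular function of $O$. For covering with such an integer-valued function bounded by $n$, the greedy algorithm has ratio at most $1+\ln n$ [13]. This is the approach used over the reals in [7].

For hardness we reduce from set cover. As in [7], elements correspond to modes of the system. Here we must also work over $\mathbb F_2$, use only the gate (3), and control what the auxiliary nodes reveal.

Let $B_1,\dots,B_m$ cover $[1,u]$, and let $\tau$ be the size of a smallest subcover. There are at least $2^d/(2d)$ irreducible polynomials of degree $d$ over $\mathbb F_2$. Take the least $d\ge2$ with $2^d/(2d)\ge u$, and put $T:=2^d-1$. Then $T\ge u$ and $T$ is polynomial in $u$. By exhaustive search, find distinct irreducible polynomials $p_1,\dots,p_u$ of degree $d$. The network has three parts.

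*Registers.* For each $e\in[1,u]$, a register of $d$ nodes stores an element of $\mathbb F_2[s]/(p_e)$ and multiplies it by $s$ at each step. Each new coefficient is a sum of at most two old ones. Let $o_e(k)$ be the coefficient of $s^{d-1}$. This sequence is $T$-periodic and satisfies the linear recurrence with characteristic polynomial $p_e$. It vanishes identically only when the register is zero.

*A line.* There are nodes $r_1,\dots,r_N$, with $N:=2Tm$, divided into $m$ consecutive segments of length $2T$. For each $e\in B_j$, label positions $e$ and $T+e$ of segment $j$ by $e$. Put
$$r_i(k+1)=\begin{cases}r_{i-1}(k)\oplus o_e(k),& \text{if } i\text{ has label }e,\\ r_{i-1}(k),&\text{if } i\text{ has no label,}\end{cases}$$
where $r_0$ stands for zero.

*A reference node.* A node $c$ has update $\pi(c,c,c)$. Each sum $x\oplus y$ above is implemented as $\pi(x,y,c)$, with $c$ in place of any missing summand.

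The constant $\varepsilon$ in (3) does not affect observability, so we take $\varepsilon=0$. If $c(0)=0$, then $c$ remains zero and the network behaves as described. In that case, for $k\ge N$,
$$r_i(k)=\bigoplus_{\substack{i'\le i\\ i'\text{ labelled}}}o_{e(i')}(k-1-i+i'), \tag{4}$$
where $e(i')$ is the label of $i'$. The two terms from positions $e$ and $T+e$ of one segment cancel by periodicity. Thus, for a node in segment $j$, the right side of (4) involves only the registers $e\in B_j$.

Let $\mathrm{opt}$ be the minimal number of sensors. We claim that
$$\tau\le\mathrm{opt}\le\tau+2. \tag{5}$$

For the lower bound, fix $e$. Start register $e$ in a nonzero state, and start $c$ and the other registers at zero. Extend $o_e$ periodically to negative times, and initialize the line so that (4) holds for all $k\ge0$. This nonzero trajectory vanishes outside register $e$ and the segments $j$ with $e\in B_j$. An observable set must therefore contain one of these nodes. Replace every sensor in segment $j$ by $B_j$, and every sensor in a register by a set containing its element. This turns any observable set $O$ into a cover of size at most $|O|$.

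For the upper bound, measure $c$, $r_N$, and position $T$ of each segment of an optimal cover. Suppose that all outputs vanish. Then $c=0$, and by (4) every chosen segment $j$ satisfies
$$\bigoplus_{e\in B_j}o_e(k-1-T+e)=0,\qquad k\ge N.$$
The summands satisfy recurrences with pairwise coprime characteristic polynomials, so each summand vanishes. Hence all registers are zero. The line is then a shift register read at $r_N$, so it is zero too. This proves (5).

Apply (5) to three disjoint copies of a set cover instance. The original instance has a cover of size at most $t$ exactly when $\mathrm{opt}\le3t+2$. This proves NP-hardness.

Finally, $\mathrm{opt}\le3\tau$, so a $\rho$-approximation for Problem 1 yields a $3\rho$-approximation for set cover. For each fixed $\alpha>0$, set cover is NP-hard to approximate within $(1-\alpha)$ times the natural logarithm of the instance size [14]. Our network has polynomial size, so the bound $\beta\ln n$ follows. ∎

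## V. Minimal Observability for the Remaining Libraries

Throughout this section $\Gamma$ is in case (c). At most seven gates witness this, so we may assume that $\Gamma$ is obtained from finitely many gates. Implied constants depend on $\Gamma$.

The idea is to store a bit in an unmeasured node and expose it only when a fully measured computation raises an alarm. An alarm will also be raised whenever the initial state is not a valid encoding of that computation.

We reduce from the following question. Given a circuit $G:S^q\to S^q$, does every orbit of $G$ contain a state whose first bit is one? If so, we call $G$ *positive*.

**Fact 3.** Deciding whether $G$ is positive is PSPACE-hard.

*Proof of Fact 3.* Take a halting deterministic polynomial-space machine and an input. Encode configurations by $b$ bits, with halting configurations left unchanged by a step. The machine halts within $2^b-1$ steps.

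A state of $G$ consists of a flag (the first bit), a $b$-bit counter, and a configuration. If the counter is below $2^b-1$, then $G$ clears the flag, increments the counter and performs one machine step, acting arbitrarily on malformed configurations. Otherwise it sets the flag to one exactly when the configuration is accepting, resets the counter, and restores the initial configuration.

Every orbit passes through a reset. If the machine accepts, every orbit therefore raises the flag. If it rejects, the orbit starting with zero flag, zero counter and the initial configuration never does. ∎

**Proposition 1.** From $G$ and an integer $M\ge1$ one can construct, in time polynomial in $|G|$ and $M$, a $\Gamma$-network with $\mathrm{poly}(|G|)+O(M)$ nodes and disjoint node sets $H_1,\dots,H_M$ with the following properties.

(i) If $G$ is positive, measuring all nodes outside $H:=\bigcup_iH_i$ makes the network observable.

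(ii) If $G$ is not positive, then for each $i$ there are two distinct trajectories that agree outside $H_i$ at all times.

### A. Auxiliary Results

In this subsection and the next, assume that $\Gamma$ contains a literal $\nu$, that is, the identity or the negation. We apply $\nu$ to vectors coordinatewise, and define
$$\Delta:=\{\nu\circ g,\ g\circ\nu:\ g\in\Gamma\}.$$
This library contains the identity. It contains a parity gate exactly when $\Gamma$ does.

Moreover, $\Delta$ is contained in none of $\mathcal C,\mathcal C^*,\mathcal I,\mathcal I^*,\mathcal L$. If $\nu$ is the identity, this holds because $\Delta=\Gamma$. If $\nu$ is the negation, then $\Delta$ is closed under duality. Containment in $\mathcal C$ or $\mathcal C^*$ would then force $\Gamma\subseteq\mathcal U$, containment in $\mathcal I$ or $\mathcal I^*$ would force $\Gamma\subseteq\mathcal N$, and containment in $\mathcal L$ would force $\Gamma\subseteq\mathcal L$.

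A circuit is *layered* if every gate reads only the preceding layer and the last layer consists of the outputs.

**Fact 4.** Any $\Delta$-circuit can be converted in polynomial time into a layered $\Gamma$-circuit, of depth at least two, computing the same map.

*Proof of Fact 4.* Evaluate the gates one at a time, using two layers for each. A gate $\nu\circ g$ or $g\circ\nu$ takes two layers, and all earlier values are carried through them by $\nu\circ\nu$. Two final layers of $\nu$ select the outputs. ∎

The next claim supplies a gate whose sensitivity can be switched on and off. For $\gamma\in S$, a *$\gamma$-detector* consists of an $r$-input gate $g\in\Delta$, a set $A\subseteq[1,r]$, and a $\Delta$-circuit $\sigma:S^2\to S^r$ such that
$$D_Ag(\sigma(0,1))=0,\qquad D_Ag(\sigma(\gamma,\gamma))=1. \tag{6}$$

**Claim 1.** For each $\gamma\in S$ there is a $\gamma$-detector. If $\Delta$ has no parity gate, there is one with $|A|=1$.

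*Proof of Claim 1.* It suffices to treat $\gamma=0$. Indeed, the dual library satisfies the same hypotheses. Dualizing one of its $0$-detectors and exchanging the two inputs of $\sigma$ gives a $1$-detector for $\Delta$.

Call the inputs $(a,b)$. Only the values $(0,0)$ and $(0,1)$ matter. For a set $P$, write $g(P)$ for $g(1_P)$, and call $P$ *true* if $g(P)=1$.

*Case 1: some gate takes the value one at $\mathbf 0$.* Then both constants can be computed from $a=0$.

If $\Delta$ has a non-monotone gate, substituting constants and $b$ into it gives $\bar b$. We can then prescribe $\sigma(0,0)$ and $\sigma(0,1)$ arbitrarily. A non-affine gate $g$ has a non-constant derivative $D_{\{j\}}g$, so (6) can be met with $A=\{j\}$.

If all gates are monotone, take $g\notin\mathcal C$. It has two distinct minimal true sets $P$ and $Q$. Choose $j\in P\setminus Q$ and put $A=\{j\}$. Let $\sigma$ equal $1$ on $P$, $b$ on $Q\setminus P$, and $0$ elsewhere. Then $D_Ag(1_P)=1$ and $D_Ag(1_{P\cup Q})=0$, as required.

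*Case 2: all gates vanish at $\mathbf 0$, and $\Delta$ has a parity gate.* Take a non-affine gate $g$.

Suppose that $g(x\oplus v)=g(x)\oplus1$ for all $x$ and all $v$ with $g(v)=1$. Fix one such vector $v_0$. If $g(v)=0$, then $g(v\oplus v_0)=1$, and translating by $v\oplus v_0$ and then by $v_0$ gives $g(x\oplus v)=g(x)$. Thus $g(x\oplus v)=g(x)\oplus g(v)$ for all $x,v$, a contradiction.

So there are a true set $A$ and a vector $\alpha$ with $D_Ag(\alpha)=0$. Also $D_Ag(\mathbf 0)=1$. Put $\sigma_j=b$ where $\alpha_j=1$, and $\sigma_j=a$ elsewhere.

*Case 3: all gates vanish at $\mathbf 0$, and $\Delta$ has no parity gate.* Take $g\notin\mathcal I$. For disjoint sets $P,Q$, let $g_{P,Q}(x,y,w)\in\Delta$ be obtained by placing $x$ on $P$, $y$ on $Q$, and $w$ elsewhere. Suppose that
$$g(P\cup Q)\ne g(Q)\quad\text{whenever $P$ is true and } P\cap Q=\emptyset. \tag{7}$$

If no two disjoint sets are both true, then (7) says that supersets of true sets are true. This gives $g\in\mathcal I$, a contradiction. If $P$ and $Q$ are disjoint and true, then (7) shows that $g_{P,Q}$ changes value whenever $x$ is flipped and whenever $y$ is flipped. Hence
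$$g_{P,Q}(x,y,w)=x\oplus y\oplus g_{P,Q}(0,0,w)$$
is a parity gate, again a contradiction.

So (7) fails for some $P,Q$. The gate $g_{P,Q}$, with $A=\{1\}$ and $\sigma(a,b)=(a,b,a)$, satisfies (6). ∎

**Claim 2.** From $G$ one can construct in polynomial time a $\Delta$-circuit $\Phi:S^{2q+2}\to S^{2q+2}$ and at most four $\Delta$-circuits $t:S^{2q+2}\to S^2$, called *tests*, such that:

- if $G$ is positive, every orbit of $\Phi$ contains a state on which some test returns two equal bits;
- otherwise, there is an orbit of $\Phi$ on which all tests always return $(0,1)$.

*Proof of Claim 2.* Both AND and OR can be computed from $\Delta$ and the constants. If $\Delta$ has a non-monotone gate, this follows from Post's completeness theorem [8]: the two constants, a non-monotone function and a non-affine function generate all Boolean functions.

If $\Delta$ is monotone, take $g,P,Q,j$ as in Case 1 of Claim 1. Substituting $x$ at $j$, $1$ on $P\setminus\{j\}$, $y$ on $Q\setminus P$, and $0$ elsewhere gives $x\vee y$. Dually, a gate outside $\mathcal C^*$ gives AND.

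Write a state as $\xi=(c_0,c_1,x,x')$, with $x,x'\in S^q$. In all the circuits below, AND and OR are implemented using $c_0$ and $c_1$ in place of the constants $0$ and $1$.

The standard dual-rail translation [12] gives an AND-OR circuit that maps $(x,\bar x)$ to $(G(x),\overline{G(x)})$. Let $\Phi$ copy $c_0,c_1$ and apply this circuit to $(x,x')$. Use the tests
$$t_1=(c_0,c_1),\qquad t_2=\Big(x_1\vee\bigvee_i(x_i\wedge x_i'),\ c_1\Big),\qquad t_3=\Big(c_0,\ \bigwedge_i(x_i\vee x_i')\Big).$$
If some gate of $\Delta$ is not self-dual, identifying its arguments gives a gate $\mu$ with $\mu(0,1)=\mu(1,0)$. We then add the test $t_4=(c_0,\mu(c_0,c_1))$ if this common value is one, and $t_4=(\mu(c_0,c_1),c_1)$ if it is zero. This test returns $(0,1)$ when $(c_0,c_1)=(0,1)$, and two equal bits when $(c_0,c_1)=(1,0)$.

If the first bit stays zero along the $G$-orbit of $x$, then all tests return $(0,1)$ along the $\Phi$-orbit of $(0,1,x,\bar x)$.

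Now let $G$ be positive, and consider any $\xi$.

- If $c_0=c_1$, then $t_1$ returns equal bits.
- If $(c_0,c_1)=(0,1)$ and $x'\ne\bar x$, then $t_2$ or $t_3$ does.
- If $(c_0,c_1)=(0,1)$ and $x'=\bar x$, then $\Phi$ simulates $G$, and eventually $t_2=(1,1)$.
- If $(c_0,c_1)=(1,0)$, use $t_4$ when it exists. Otherwise all gates are self-dual, so $\Phi$ and the tests commute with complementation. The preceding cases, applied to $\bar\xi$, then give the conclusion. ∎

### B. Libraries Containing a Literal

*Proof of Prop. 1 when $\Gamma$ contains a literal.* The network consists of an autonomous *core* and $M$ *cells* that read from it.

*The core.* Take a layered $\Gamma$-circuit of depth $d$ for $\Phi$. Make each gate a node, and identify the input layer with the output layer. If $\xi(k)$ is the content of that layer, then
$$\xi(k+d)=\Phi(\xi(k)),\qquad k\ge0. \tag{8}$$
Suppose that this layer starts at $\xi^*$, and the other layers start at the values that the circuit takes on input $\xi^*$. Then $\xi(k)=\Phi(\xi^*)$ for $1\le k\le d$, so $\xi(k)$ always lies in the orbit of $\xi^*$.

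For each test $t$ and each $\gamma\in S$, take a $\gamma$-detector $(g,A,\sigma)$ from Claim 1. There are at most eight pairs $(t,\gamma)$. Since $g$ is $\nu\circ g_0$ or $g_0\circ\nu$ for some $g_0\in\Gamma$, the derivative $D_Ag(x)$ is identically $D_Ag_0(x)$ or identically $D_Ag_0(\nu(x))$.

Add to the core a layered $\Gamma$-circuit that reads $\xi$ and computes $\sigma\circ t$. Call its output nodes $s=(s_1,\dots,s_r)$. Define
$$p(k):=s(k)\ \text{ if }|A|=1,\qquad p(k):=\nu(s(k))\ \text{ otherwise.}$$
After appending one more layer of $\nu$ to the circuit if necessary, we have, with $d'$ its depth,
$$D_Ag_0(p(k+d'))=D_Ag\big(\sigma(t(\xi(k)))\big),\qquad k\ge0. \tag{9}$$

*The cells.* Each cell has a node $z$ with $z(k+1)=\nu(z(k))$, and one readout for each pair $(t,\gamma)$.

If $A=\{j\}$, the readout is a single node $y$. Its update is $g_0(s)$ with the $j$th argument replaced by $z$.

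If $|A|>1$, then $\Gamma$ contains the gate (3), and the readout consists of the nodes
$$\begin{aligned}
h_j(k+1)&=\pi(z(k),s_j(k),s_1(k)), && j\in A,\\
h_j(k+1)&=\nu(s_j(k)), && j\notin A,\\
w_j(k+1)&=\pi(z(k),h_j(k),s_1(k)), && j\in A,\\
y(k+1)&=g_0(h_1(k),\dots,h_r(k)).
\end{aligned}$$

In both cases, $g_0$ is evaluated at the vector $p(k)\oplus(z(k)\oplus\kappa(k))1_A$, where $\kappa$ depends only on the core. Explicitly, $\kappa=s_j$ in the first case, and $\kappa=\lambda s_1\oplus\varepsilon\oplus\nu(0)$ in the second. Hence, for all $k\ge0$,
$$y(k+\iota)=g_0(p(k))\oplus\big(z(k)\oplus\kappa(k)\big)\,D_Ag_0(p(k)), \tag{10}$$
with $\iota=1$ in the first case and $\iota=2$ in the second.

Let $H_i$ consist of the node $z$ of cell $i$, together with the nodes $h_j$, $j\in A$, of its readouts. The core has size polynomial in $|G|$, and each cell has constant size.

*Property (i).* The core is measured, so $p$ and $\kappa$ are known at all times. By (8) and Claim 2, there are $k$, $t$ and $\gamma$ with $t(\xi(k))=(\gamma,\gamma)$. By (6) and (9), the derivative in (10) for this pair equals one at time $k+d'$. In every cell, $y$ thus reveals $z(k+d')$, and hence $z(0)$. Each remaining unknown $h_j(0)$ is then recovered from
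$$w_j(1)=z(0)\oplus h_j(0)\oplus\lambda s_1(0)\oplus\varepsilon.$$

*Property (ii).* Initialize the core so that all tests return $(0,1)$ at all times. Compare two initial states that differ only in the node $z$ of cell $i$. The two values of $z$ differ forever. The core, the other cells, and the nodes $h_j$ with $j\notin A$ always agree.

For $k\ge1$ and $j\in A$, the sum $z(k)\oplus h_j(k)$ is the same in both trajectories. So the nodes $w_j$ agree from time $2$ on. By (6), (9) and (10), every node $y$ also agrees after a bounded delay. Restarting both trajectories at a sufficiently late time gives (ii). ∎

### C. Libraries Containing No Literal

*Proof of Prop. 1 when $\Gamma$ contains no literal.* Take a non-constant gate $g\in\Gamma$. The function $g(x,\dots,x)$ is constant, and by duality we may assume that it is zero. Choose $\alpha$ with $g(\alpha)=1$. Placing $x$ at the ones of $\alpha$ and $y$ at its zeros gives a gate $\omega\in\Gamma$ with $\omega(0,0)=\omega(1,1)=0$ and $\omega(1,0)=1$. Thus
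$$\omega(x,y)=x\wedge\bar y\qquad\text{or}\qquad\omega(x,y)=x\oplus y.$$

Build the network for $\Gamma\cup\{\mathrm{id}\}$, and call its update map $F$. Modify it as follows, keeping the sets $H_i$.

- Add a node $c$ with update $\omega(c,c)=0$.
- Replace every identity update $X_u$ by $\omega(X_u,c)$.
- If $\omega=x\wedge\bar y$, add for every old node $v$ a node with update $\omega(c,X_v)$.

The result is a $\Gamma$-network, and its size has at most doubled, apart from $c$.

If $c(0)=0$, the old nodes evolve by $F$, and the new nodes are zero from time one on. This gives (ii). Since the new nodes are measured, it also gives (i) for these initial states.

It remains to recover the old state $X(0)$ when $G$ is positive and $c(0)=1$. If $\omega=x\wedge\bar y$, the added nodes display $\overline{X(0)}$ at time one.

If $\omega=x\oplus y$, then $X(1)$ is $F(X(0))$ with a known set of coordinates complemented. From time one on the old nodes evolve by $F$, so the outputs determine $X(1)$, and hence $F(X(0))$. Together with the measured part of $X(0)$, this gives the entire output sequence that the unmodified network would produce from $X(0)$. That sequence determines $X(0)$. ∎

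### D. Completion of the Classification

*Proof of Thm. 2(c).* A pair of trajectories has at most $4^n$ joint states. Observability can therefore be tested in polynomial space, by enumerating pairs of initial states and simulating each pair for $4^n$ steps. Enumerating sensor sets puts Problem 1 in PSPACE as well. Testing observability is PSPACE-hard by Fact 3 and Proposition 1 with $M=1$.

For Problem 1 with $O_0=\emptyset$, add a set $K$ of new nodes to the network of Proposition 1.

- If $\Gamma$ contains a literal $\nu$, add a node with update $\nu(X_v)$ for every $v\notin H$.
- Otherwise, add nodes with updates $\omega(X_v,c)$ and $\omega(c,X_v)$ for every $v\notin H\cup\{c\}$. The disjunction of these two functions is $X_v\oplus c$.

Measuring $K$, and also $c$ in the second case, reveals all nodes outside $H$ at all times. If $G$ is positive, then $\mathrm{opt}\le|K|+1$ by (i).

No update function depends on a node of $K$, so every observable set contains $K$. The two trajectories in (ii) extend to trajectories that also agree on $K$. If $G$ is not positive, every observable set therefore also meets each $H_i$, and $\mathrm{opt}\ge|K|+M$.

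We have $|K|\le R(|G|)+bM$ for some polynomial $R$ with nonnegative integer coefficients and some constant $b$. Choose $M=R(|G|)+2$. Then
$$\frac{|K|+M}{|K|+1}\ \ge\ 1+\frac{M-1}{(b+1)M}\ \ge\ 1+\frac1{2(b+1)}.$$
This proves PSPACE-hardness of the decision version, and of approximation for any $\delta<1/(2b+2)$. ∎

If no parity gate is present, each $H_i$ is a single node. This gives the following.

**Corollary 1.** For each of the libraries $\{\mathrm{AND},\mathrm{OR}\}$, $\{\mathrm{AND},\mathrm{NOT}\}$ and $\{\mathrm{NAND}\}$, with in-degree at most two, testing observability is PSPACE-complete even when all nodes but one are measured.

## VI. Extensions

We show that approximability varies within case (c).

### A. Canalyzing Networks

A function is *canalyzing* if some value of one of its arguments forces its output. It is *balanced* if it equals one on exactly half of its inputs. A canalyzing function is constant on half of the cube, so it is balanced only if it is a literal. The next result therefore covers all canalyzing networks of bounded in-degree. Its proof uses the entropy method of [5].

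**Proposition 2.** Let $r\ge1$. Suppose that every update function that is not a literal is unbalanced and has at most $r$ essential variables. For $O_0=\emptyset$, Algorithm 1 returns an observable set of size at most $(r+1)4^r\cdot\mathrm{opt}$.

*Proof of Prop. 2.* Let $O$ be an optimal set, let $\ell$ be the number of leaves, and let $q$ be the number of nodes that are not wires. The $n-q$ wires have $n-\ell$ distinct parents, so $q\le\ell$.

Let $X$ be uniform on $S^n$. By observability, $(X_O,F(X))$ determines $X$. The wire coordinates of $F(X)$ have joint entropy at most $n-\ell$ bits. Each other coordinate equals one with a probability at distance at least $2^{-r}$ from $1/2$. By Pinsker's inequality, its entropy is at most $1-\eta$, where $\eta:=2\cdot4^{-r}$. Hence
$$n\le|O|+(n-\ell)+(1-\eta)q\le|O|+n-\eta\ell,$$
so $\ell\le|O|/\eta$.

A ring that misses $O$ must contain an essential argument of some node outside it, and that node is not a wire. There are thus at most $|O|+rq$ rings. The algorithm returns at most $|O|+(r+1)\ell\le(r+1)4^r|O|$ nodes. ∎

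### B. Networks With Arbitrary Three-Input Gates

**Proposition 3.** For the library of all gates with at most three inputs, and for each fixed $\epsilon\in(0,1)$, approximating Problem 1 within $n^{1-\epsilon}$ is PSPACE-hard, even when $O_0=\emptyset$.

*Proof of Prop. 3.* Close a layered circuit for $G$ into a loop as in (8), and add a node $a$ with $a(k+1)=a(k)\vee\xi_1(k)$. Let $R$ be the number of nodes so far. Add nodes $z_1,\dots,z_M$ that keep their values when $a=0$ and rotate cyclically by one place when $a=1$. Each of these updates has three inputs.

If $G$ is positive, then $a$ is eventually one forever on every trajectory. Measuring the first $R$ nodes and $z_1$ then suffices. Otherwise, $a$ stays zero on some trajectory, and every $z_i$ must be measured.

Take $M=(R+1)^{\lceil2/\epsilon\rceil}$. Then $n\le2M$, and the gap $M/(R+1)$ exceeds $n^{1-\epsilon}$ for all large $R$. ∎

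## VII. Discussion

The graph approach of Weiss and Margaliot extends from CBNs to six classes of gates. Unless P = NP, no method solves the minimal observability problem in polynomial time for any other library. In particular, it does not extend to all nested canalyzing networks, since AND and OR together already make the problem PSPACE-complete. For canalyzing networks of bounded in-degree with no sensors installed, the graph algorithm is still within a constant factor of optimal.

Two questions remain open. First, our gates may read the same SV more than once, and requiring distinct inputs changes the classification. For example, a network of two-input NAND gates with distinct inputs has $F(e_v)=F(\mathbf 0)$ for every $v$, so all its nodes must be measured. Second, Propositions 2 and 3 show that case (c) contains libraries with very different approximation thresholds. It would be interesting to determine the threshold for each library.
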